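# On the Information Retained by a Sparse Precision Matrix: Minimax Limits for Two-Stage Estimation of Gaussian Random Field Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sparse Precision matrix Selection (SPS) method of Davanloo Tajbakhsh, Aybat and del Castillo estimates the covariance parameters of a Gaussian random field from a sparse precision matrix, fitted to $N$ realizations at $n$ locations. We determine how accurate such a procedure can be made by changing its sparsity pattern and its second stage. Consider a Matérn field of smoothness $\nu$ on $[0,1]^d$ with a nugget, and a pattern of $m\ge 2n$ entries. The minimax mean squared error for the microergodic parameter has order
$$N^{-1}n_{\rm eff}^{-d/(2\nu+d)},\qquad n_{\rm eff}=\min\Big\{n,\ \max\big\{m^{(2\nu+d)/(4\nu+d)},\ m/N\big\}\Big\}.$$
The lower bound holds on every design and is attained on grids. The full-data rate therefore requires of order $\min\{N,n^{2\nu/(2\nu+d)}\}$ nonzeros per row on average. For $N\ge2n$, the bound also holds, up to a logarithm, when the pattern is selected from the data by a graphical lasso with arbitrary weights.

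***Keywords:*** Gaussian Markov Random Fields, Covariance Selection, Infill Asymptotics, Fisher Information, Minimax Lower Bounds.

## 1 Introduction

The SPS method [1] fits a Gaussian random field (GRF) in two stages. The first stage computes a sparse precision matrix by a convex program whose $\ell_1$ penalty grows with the distance between locations. The second stage fits the covariance parameters to the inverse of this matrix by least squares. The analysis in [1] gives an error of order $N^{-1/2}$, with constants that depend on $n$. Its authors also observe that precision matrices look sparser as locations fill a fixed domain, and they propose exploiting this in future work.

One might hope that better weights and a better second stage would give the accuracy of the full data with a few nonzeros per row. We show that this is impossible when there is a nugget and $N$ is large, and we find the exact order of the loss. Let
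$$n_{\rm eff}=\min\Big\{n,\ \max\big\{m^{(2\nu+d)/(4\nu+d)},\ m/N\big\}\Big\}.\tag{1}$$
Our main result, Theorem 4.3, says that the best pattern with $m$ entries, followed by the best second stage, is as accurate in order as the complete data at $n_{\rm eff}$ locations. For a Matérn-$\frac32$ field in the plane and large $N$, a precision matrix with $O(n)$ nonzeros is worth only $n^{5/8}$ locations.

### Preliminaries

Let $x_1,\dots,x_n\in[0,1]^d$ and $\mathcal I=\{1,\dots,n\}$. The latent field is centered and stationary, with covariance $\int e^{\mathrm i\omega\cdot(x-x')}g(\omega)\,d\omega$, where
$$g(\omega)=\phi\,(\kappa^2+\|\omega\|^2)^{-\nu-d/2}.$$
It is observed with independent $\mathcal N(0,\theta_0)$ errors. The smoothness $\nu>0$ is known. The parameter $\theta=(\phi,\kappa,\theta_0)$ ranges over a product $\Theta$ of nondegenerate compact intervals in $(0,\infty)$.

Our target is the microergodic parameter $\phi$. In the notation of [1] it is proportional to $\theta_v\theta_\rho^{-2\nu}$. For $d\le3$, it is the parameter of the latent field that can be learned by adding locations [22, 23].

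The data form a matrix $Y\in\mathbb R^{n\times N}$ with independent $\mathcal N(0,C(\theta))$ columns. Its rows are $y_i\in\mathbb R^N$, and $S=YY^\top/N$. Constants in $\lesssim$ and $\asymp$, and the threshold $n_0$, depend only on $d,\nu,\Theta$.

Let $\Lambda$ be a deterministic symmetric matrix with entries in $[0,\infty]$ and finite diagonal. The STAGE-I estimator is
$$\hat P_\Lambda=\operatorname*{argmin}_{P\succ0}\ \langle S,P\rangle-\log\det P+\langle\Lambda,|P|\rangle .\tag{2}$$
It exists and is unique if $S\succ0$ or if $\Lambda$ has positive diagonal. SPS takes $\Lambda=\alpha G$, where $G$ contains normalized distances, and optionally constrains the eigenvalues of $P$. With $\hat C=\hat P^{-1}$, the optimality conditions of (2) are [3]
$$\hat C_{ij}-S_{ij}=\Lambda_{ij}\operatorname{sgn}\hat P_{ij}\ \ \text{if }\hat P_{ij}\ne0,\qquad |\hat C_{ij}-S_{ij}|\le\Lambda_{ij}\ \ \text{if }\hat P_{ij}=0.\tag{3}$$

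**Definition 1.1.** A *pattern* is a symmetric set $E\subset\mathcal I\times\mathcal I$ containing the diagonal. Write $S_E=(S_{ij})_{(i,j)\in E}$. An estimator is *confined to $E$* if there is a function of $S_E$ with which it agrees, under every $\theta\in\Theta$, with probability at least $7/8$.

Earlier work falls into four classes.

**1)** *Full-data rates.* For one realization with a nugget, the squared error $n^{-d/(2\nu+d)}$ was obtained for the Ornstein–Uhlenbeck process in [6], and on grids under an eigenvalue assumption in [22]. Castruccio [5, Theorem 4] gives information bounds on all designs and efficiency of maximum likelihood. This is the case $n_{\rm eff}=n$ of our rate.

**2)** *Particular quadratic estimators.* The exponent $d/(4\nu+d)$ has appeared in upper bounds for the two-scale estimator [24], where $d=1$ and $\nu=\frac12$, and essentially for higher-order quadratic variations [14, 15]. Our construction uses familiar devices: higher-order increments [2, 15] and pre-averaging [12].

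**3)** *Partially observed sample covariances.* These have been studied for estimating the observed entries [13], for Toeplitz estimation from few coordinates [10], and for comparing masked Wishart and Gaussian matrices [4]. Entries outside the selected support are known to drop out of the influence function of the graphical lasso [16].

**4)** *Approximations of GRFs.* Stein [21] proves limitations of low-rank approximations. Schäfer, Katzfuss and Owhadi [19] construct accurate sparse factors for certain latent fields and treat the nugget separately.

We know of no earlier lower bound that covers all patterns and all second stages, or that identifies the transition in $N$ in (1).

Section 2 explains the rate. Section 3 gives a method that attains it, and Section 4 proves the lower bounds. Section 5 draws consequences for SPS, and Section 6 lists what remains open.

## 2 Motivation for the lower bound

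**a) What the first stage keeps.** If $\hat P_\Lambda$ is supported in $E$, it also minimizes (2) over the matrices supported in $E$. That restricted problem involves $S$ only through $S_E$, as in covariance selection [8]. So if the support lies in $E$ with probability at least $7/8$ under every $\theta$, *every* second stage is confined to $E$. This remains true with eigenvalue constraints.

**b) Why counting entries is not enough.** For $N=1$, the diagonal and a spanning tree determine $Y$ up to sign. More generally, $N$ complete rows of $S$ determine all of $S$. Nonlinear functions of $S_E$ can thus be far more informative than linear ones. A normal approximation of $S_E$ would miss this.

**c) The three sources of information.** The following description is informal. Split the field at frequency $L$. The smooth part has about $L^d$ degrees of freedom per realization. The rough part has variance $\delta\approx L^{-2\nu}$. It shifts the mean of each entry of $S$ by at most $\delta$, which gives information $N\delta^2$. Each entry also reveals one noisy projection of the rough part, which gives information $\delta$. The total is
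$$NL^d+NmL^{-4\nu}+mL^{-2\nu}.\tag{4}$$
Theorem 4.1 proves that (4) bounds the information in $S_E$ for every $L\ge1$.

## 3 A two-stage method with $m$ nonzeros

In this section the design is the grid $\{1/q,2/q,\dots,1\}^d$, with $n=q^d\ge n_0$ and $m\ge2n$. We write $y(x)\in\mathbb R^N$ for the row of $Y$ at location $x$.

### 3.1 STAGE-I: Choice of the pattern

Fix integers $s=\lceil d/4\rceil$ and $k>\nu+d$, then a small $\varepsilon\in(0,1)$, and then a large $c_1$. Let $h$ be the least multiple of $1/q$ with $h\ge c_1n_{\rm eff}^{-1/(2\nu+d)}$, and put $b=\lceil h^{-2\nu}\rceil$. Since $n_{\rm eff}\ge\sqrt n$, the scale $h$ is small when $n_0$ is large.

Choose disjoint sets $B_1,B_2$ of $b$ grid points in $(0,\varepsilon h]^d$. This is possible because $(hq)^d\ge c_1^{2\nu+d}h^{-2\nu}$. Let $\mathcal Z$ be the set of $z\in s(k+1)h\,\mathbb Z^d$ with $z+(0,s(k+1)h]^d\subset(0,1]^d$. Then $|\mathcal Z|\asymp h^{-d}$. For $z\in\mathcal Z$, $1\le j\le s$ and $l=1,2$, define
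$$X_{z,j,l}=\frac1b\sum_{a\in B_l}\sum_{p=0}^k(-1)^p\binom kp\,y\big(z+j(a+phe_1)\big),\qquad Q_j=\frac1{N|\mathcal Z|}\sum_{z}\langle X_{z,j,1},X_{z,j,2}\rangle .$$
Each $Q_j$ is linear in $S$. We also use $S_{12}$ and $S_{13}$, where $x_1$ is a corner of the grid, $\|x_1-x_2\|=1/q$ and $\|x_1-x_3\|=1-1/q$.

Let $F$ be the symmetric set of entries used, and $J$ the set of locations involved. Then $|J|\lesssim h^{-d}b$ and $|F|\lesssim h^{-d}b^2$, with constants independent of $c_1$. For large $c_1$,
$$|J|\le\tfrac14n_{\rm eff},\qquad |F|\le\tfrac12n_{\rm eff}^{(4\nu+d)/(2\nu+d)}.$$
By (1), one of the following cases applies.

- If $n_{\rm eff}\le m^{(2\nu+d)/(4\nu+d)}$, let $E$ consist of $F$ and the diagonal.
- Otherwise $n_{\rm eff}\le m/N$. Choose $J_0\subset J$ of size $\min\{N,|J|\}$. Let $E$ consist of $J_0\times J$, $J\times J_0$ and the diagonal. Almost surely $S_{JJ}=S_{JJ_0}S_{J_0J_0}^{-1}S_{J_0J}$, because either $J_0=J$ or the rows indexed by $J_0$ form a basis of $\mathbb R^N$.

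In both cases $|E|\le m$, and $S_E$ determines $S_F$. Solve (2) with $\Lambda_{ii}=1$, with $\Lambda_{ij}=0$ elsewhere on $E$, and with $\Lambda_{ij}=\infty$ off $E$. Then $\operatorname{card}(\hat P)\le m$, and (3) gives $S_E=(\hat P^{-1}-I)_E$.

### 3.2 STAGE-II: Estimation of the parameter

Let $\hat\kappa$ be the $\kappa$-component of a minimizer over $\Theta$ of $\sum_{j=2,3}(S_{1j}-C_{1j}(\theta))^2$. Define
$$w(\omega)=\frac{|1-e^{\mathrm ih\omega_1}|^{2k}}{b^{2}}\sum_{a\in B_1,\,a'\in B_2}\cos\big(\omega\cdot(a-a')\big),\qquad \mu(x)=\int\frac{w(\omega)\,d\omega}{(x+\|\omega\|^2)^{\nu+d/2}}.$$
Let $\tau_1,\dots,\tau_s$ solve the Vandermonde system $\sum_j\tau_jj^{2p}=\mathbf 1\{p=0\}$ for $0\le p<s$. Put
$$\bar\mu(\kappa)=\sum_j\tau_j\,\mu(j^2\kappa^2),\qquad \hat\phi=\frac{\sum_j\tau_jj^{-2\nu}Q_j}{\bar\mu(\hat\kappa)} .$$

**Theorem 3.1.** *For all $N\ge1$, this function of $\hat P$ satisfies*
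$$\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\phi-\phi)^2\lesssim N^{-1}n_{\rm eff}^{-d/(2\nu+d)}.$$

The proof is in the Appendix.

## 4 Statistical analysis of sparse first stages

The design is now arbitrary. Fix $\kappa$ and $\theta_0$, and let $t=\log\phi$. A dot denotes differentiation in $t$. Dividing the data by $\sqrt{\theta_0}$ only rescales $S$, $\Lambda$ and $\hat P$, so we take $\theta_0=1$. Then $C\succeq I$. The information bounds use only the properties
$$0<g(\omega)\lesssim(1+\|\omega\|)^{-2\nu-d},\qquad|\dot g|\le g.\tag{5}$$

For symmetric $X$, let $\ell_X=\frac N2\langle C^{-1}XC^{-1},S-C\rangle$, so that
$$\mathbb E\ell_X^2=\tfrac N2\|C^{-1/2}XC^{-1/2}\|_F^2.$$
The score is $\ell_{\dot C}$. The Fisher information in a statistic $T$ is $\mathcal J(T)=\mathbb E\big(\mathbb E[\ell_{\dot C}\mid T]\big)^2$.

We use two Wishart facts [17, Section 3.2]. If $W\sim\mathcal W_k(N,\Sigma)$ and $N\ge k+2$, then for fixed $v\neq0$,
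$$\mathbb EW^{-1}=\frac{\Sigma^{-1}}{N-k-1},\qquad\frac{v^\top\Sigma^{-1}v}{v^\top W^{-1}v}\sim\chi^2_{N-k+1}.\tag{6}$$

### 4.1 Splitting the score

**Lemma 4.1.** *For each $L\ge1$ there are $r\asymp L^d$, $\delta\asymp L^{-2\nu}$, a matrix $K\succeq0$ and a symmetric matrix $H$ such that:*

1. *$C-I-K$ is positive semidefinite of rank at most $r$, and $K_{ii}\le\delta$;*
2. *$|H_{ij}|\le\delta$ and $HC^{-1}H\preceq K$;*
3. *$\mathbb E\ell_{\dot C-H}^2\le Nr$.*

*Proof.* Let $\mathcal H$ be the real Hilbert space of functions in $L^2(g\,d\omega)$ with $v(-\omega)=\overline{v(\omega)}$. Put $\varphi_x(\omega)=e^{\mathrm i\omega\cdot x}$ and $(\Phi v)_i=\langle\varphi_{x_i},v\rangle$. Then $C=I+\Phi\Phi^*$ and $\dot C=\Phi B\Phi^*$, where $B$ is multiplication by $\dot g/g$. Both $B$ and $C^{-1/2}\Phi$ have norm at most one.

Partition $[0,1]^d$ into $\lceil L\rceil^d$ equal cubes, and fix an integer $p>\nu$. Consider the functions $(\mathrm i\omega)^\beta\varphi_c(\omega)\mathbf 1\{\|\omega\|\le L\}$, where $|\beta|<p$ and $c$ is the center of a cube. There are $r\asymp L^d$ of them. Let $Q$ project onto the orthogonal complement of their span. Taylor expansion about the nearest center gives
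$$\|Q\varphi_x\|^2\lesssim\int_{\|\omega\|\le L}(\|\omega\|/L)^{2p}g\,d\omega+\int_{\|\omega\|>L}g\,d\omega\lesssim L^{-2\nu}.$$

Take $K=\Phi Q\Phi^*$ and $H=\Phi QBQ\Phi^*$. Claim 1 and the bound on $H_{ij}$ follow. Since $\Phi^*C^{-1}\Phi\preceq I$, we have $HC^{-1}H\preceq K$. Finally, $B-QBQ=(I-Q)B+QB(I-Q)$ has squared Hilbert–Schmidt norm at most $2r$. This gives claim 3. ∎

Put $A=HC^{-1}$. The lemma implies
$$AC=H,\qquad(AA^\top)_{ii}\le(ACA^\top)_{ii}\le\delta,\tag{7}$$
$$\mathcal J(T)\le2Nr+2\,\mathbb E\big(\mathbb E[\ell_H\mid T]\big)^2.\tag{8}$$
Moreover, $2\mathbb E\ell_H^2=N\operatorname{tr}(C^{-1}HC^{-1}H)\le Nn\delta$. Taking $L=n^{1/(2\nu+d)}$ recovers the full-data bound
$$\mathcal J(Y)\lesssim Nn^{d/(2\nu+d)}.\tag{9}$$

### 4.2 Patterns fixed in advance

We write $\ell_H$ as the divergence of a vector field. Most of this field moves the data without changing $S_E$, and so contributes no information. Divergence representations of scores are familiar from Malliavin calculus [11]. Motions that preserve specified inner products are the infinitesimal flexes of matrix completion [20].

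**Theorem 4.1.** *For every $N\ge1$, every pattern with $|E|\le m$ and every $L\ge1$,*
$$\mathcal J(S_E)\le2Nr+2Nm\delta^2+6m\delta .$$
*Consequently, $\mathcal J(S_E)\lesssim Nn_{\rm eff}^{d/(2\nu+d)}$.*

*Proof.* For a vector field $W:\mathbb R^{n\times N}\to\mathbb R^{n\times N}$, set $\nabla^*W=\langle C^{-1}Y,W\rangle-\operatorname{div}W$. Suppose that $W$ and its weak Jacobian $DW$ are square integrable. Gaussian integration by parts [18, Section 1.3] gives $\mathbb E[\psi\,\nabla^*W]=\mathbb E\langle\nabla\psi,W\rangle$ for smooth test functions $\psi$, and
$$\mathbb E(\nabla^*W)^2=\mathbb E\langle W,C^{-1}W\rangle+\mathbb E\operatorname{tr}\big((DW)^2\big)\le\mathbb E\|W\|_F^2+\mathbb E\|DW\|_F^2.\tag{10}$$
For $U=AY$, with rows $u_i$, direct calculation gives $\nabla^*U=2\ell_H$.

Let $E_i=\{j:(i,j)\in E\}$ and $k_i=|E_i|$. If $k_i\le N-2$, let $\Pi_i$ project $\mathbb R^N$ onto $\operatorname{span}\{y_j:j\in E_i\}$. Otherwise let $\Pi_i=I_N$. Define fields $W$ and $V$ by their rows:
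$$W_i=\Pi_iu_i,\qquad V_i=u_i-W_i .$$
We claim that
$$\mathbb E\|W_i\|^2+\mathbb E\|DW_i\|_F^2\le3Nk_i\delta^2+11k_i\delta.\tag{11}$$
If $k_i\ge N-1$, the left side is at most $2N\delta\le4k_i\delta$ by (7).

Suppose $k=k_i\le N-2$, and drop the index $i$ from $u_i$ and $\Pi_i$. Let $X$ be the $k\times N$ matrix with rows $y_j$, $j\in E_i$, and put $\Sigma=C_{E_iE_i}\succeq I$. By (7), Gaussian regression gives
$$u=X^\top\beta+\zeta,\qquad\beta=\Sigma^{-1}H_{E_i,i}.$$
Here $\zeta$ is independent of $X$ and has i.i.d. centered Gaussian coordinates of variance at most $\delta$. Also $\|\beta\|^2\le\beta^\top\Sigma\beta\le k\delta^2$. Therefore
$$\mathbb E\|W_i\|^2\le Nk\delta^2+k\delta .$$

The Jacobian of $\Pi u$ is a sum of two maps. Differentiating $u$ gives a map with squared Frobenius norm $k(AA^\top)_{ii}\le k\delta$. Differentiating $\Pi$ in a direction $Z\in\mathbb R^{k\times N}$ gives
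$$(I-\Pi)Z^\top\hat\beta+X^\top(XX^\top)^{-1}Z(I-\Pi)\zeta,\qquad\hat\beta=(XX^\top)^{-1}Xu .$$
The two summands have orthogonal ranges. The squared Frobenius norm of this second map is thus
$$(N-k)\|\hat\beta\|^2+\operatorname{tr}\big((XX^\top)^{-1}\big)\,\|(I-\Pi)\zeta\|^2 .$$
By (6), $\mathbb E\operatorname{tr}(XX^\top)^{-1}\le k/(N-k-1)$. Since $\hat\beta=\beta+(XX^\top)^{-1}X\zeta$, the expectation of the last display is at most
$$(N-k)k\delta^2+2k\delta\,\frac{N-k}{N-k-1}\le Nk\delta^2+4k\delta .$$
Hence $\mathbb E\|DW_i\|_F^2\le2Nk\delta^2+10k\delta$, which proves (11).

The field $W_i$ is smooth off $\{\operatorname{rank}X<k\}$, an algebraic set of codimension $N-k+1\ge3$. Almost every coordinate line misses this set. The derivatives just computed are therefore weak derivatives, and (10) applies.

For $(i,j)\in E$, the derivative of $\langle y_i,y_j\rangle$ along $V$ is
$$\langle V_i,y_j\rangle+\langle y_i,V_j\rangle=0 .$$
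Thus $\mathbb E[\psi(S_E)\nabla^*V]=0$ for every smooth compactly supported $\psi$. That is, $\mathbb E[\nabla^*V\mid S_E]=0$. It follows that $\mathbb E[\ell_H\mid S_E]=\frac12\mathbb E[\nabla^*W\mid S_E]$. Summing (11) and using (10),
$$\mathbb E\big(\mathbb E[\ell_H\mid S_E]\big)^2\le\tfrac14\big(3Nm\delta^2+11m\delta\big).$$
Together with (8), this proves the first assertion.

For the second, take $L=\max\{m^{1/(4\nu+d)},(m/N)^{1/(2\nu+d)}\}$. All three terms are then $\lesssim NL^d$. Combine this with (9). ∎

**Remark 1.** After rescaling $t$, condition (5) also holds for the range and for parameters of geometric anisotropy, on compact parameter sets. Theorems 4.1 and 4.2 apply to these parameters as well.

### 4.3 Patterns selected by the penalty

A pattern chosen from the data can itself carry information. Indeed, an unrestricted selection rule could encode the maximum likelihood estimate in the pattern. For (2), however, selection gains at most a logarithmic factor over the rate of Theorem 4.1 once $N\ge2n$.

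**Theorem 4.2.** *Let $n\ge n_0$ and $N\ge2n$, and let $\Lambda$ be arbitrary. If $\mathbb E\operatorname{card}(\hat P_\Lambda)\le m$, then*
$$\mathcal J(\hat P_\Lambda)\lesssim N(m\log n)^{d/(4\nu+d)} .$$

*Proof.* We may assume $m\le n^2$. Apply Lemma 4.1 with $L=(m\log n)^{1/(4\nu+d)}$. Since $4\nu/(4\nu+d)<1$, we have $N\delta\ge\log n$ for $n_0$ large. Put $\eta=(N\log n)^{-1/2}$ and $N'=N-n-1$.

*Step 1: the score as a divergence.* Work in the space of symmetric matrices with the Frobenius inner product. On the positive definite cone, $S$ has density proportional to $e^{-\Psi}$, where
$$\Psi=\tfrac N2\operatorname{tr}(C^{-1}S)-\tfrac{N'}2\log\det S.$$
Its derivatives are
$$\Gamma:=\nabla\Psi=\tfrac12(NC^{-1}-N'S^{-1}),\qquad\nabla^2\Psi[X,X]=\tfrac{N'}2\operatorname{tr}\big((S^{-1}X)^2\big).$$
Now write $\nabla^*V=\langle\Gamma,V\rangle-\operatorname{div}V$. Let $\mathcal AX=\frac12(AX+XA^\top)$ and $U=\mathcal AS$. Since $\operatorname{tr}\mathcal A=\frac{n+1}2\operatorname{tr}A$, we have
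$$\nabla^*U=\ell_H,\qquad\nabla\ell_H=\nabla^2\Psi\,U+\mathcal A^*\Gamma.\tag{12}$$

*Step 2: a field tangent to the level sets of $\hat P$.* On the event that $\hat P$ has support $F$, the matrices $\hat P$ and $S_F$ determine each other, by (3) and Section 2a. By (3) and Fubini's theorem, conditioning on $\hat P$ fixes $S_F$ and restricts the other coordinates to the box $|S_{ij}-\hat C_{ij}|\le\Lambda_{ij}$. Their conditional density is proportional to $e^{-\Psi}$. Degenerate boxes occur with probability zero.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty]$. Define
$$\xi_{ij}=\chi\Big(\frac{\Lambda_{ij}-S_{ij}+\hat C_{ij}}\eta\Big)\chi\Big(\frac{\Lambda_{ij}+S_{ij}-\hat C_{ij}}\eta\Big),\qquad V=\xi\circ U,\qquad W=U-V,$$
where $\circ$ is the entrywise product. All derivatives are taken with $\hat C$ held fixed. Let
$$\mathcal M=\{(i,j):\Lambda_{ij}-|S_{ij}-\hat C_{ij}|<\eta\},\qquad M=|\mathcal M| .$$
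The field $W$ vanishes off $\mathcal M$.

The coordinates of $V$ in $F$ vanish, together with their derivatives. Every other coordinate of $V$ vanishes near the corresponding faces of the box, and the same holds for the field $(DV)V$. The density, extended by zero outside the cone, is $C^2$ and decays exponentially. Integration by parts on each box therefore has no boundary terms. It gives $\mathbb E[\nabla^*V\mid\hat P]=0$ and, by (12),
$$\mathbb E[\ell_H\nabla^*V]=\mathbb E\big\{\nabla^2\Psi[U,V]+\langle\Gamma,\mathcal AV\rangle\big\},$$
$$\mathbb E(\nabla^*V)^2=\mathbb E\big\{\nabla^2\Psi[V,V]+\operatorname{tr}\big((DV)^2\big)\big\}.$$
Integration by parts on the whole cone gives
$$\mathbb E\langle\Gamma,\mathcal AU\rangle=\operatorname{tr}\mathcal A^2,\qquad\mathbb E\ell_H^2=\mathbb E\nabla^2\Psi[U,U]+\operatorname{tr}\mathcal A^2 .$$
Substitute $V=U-W$ and $DV=\mathcal A-DW$. The terms $\operatorname{tr}\mathcal A^2$ cancel, and
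$$\begin{aligned}\mathbb E\big(\mathbb E[\ell_H\mid\hat P]\big)^2&\le\mathbb E(\ell_H-\nabla^*V)^2\\&=\mathbb E\big\{\nabla^2\Psi[W,W]+2\langle\Gamma,\mathcal AW\rangle+\operatorname{tr}\big((DW)^2\big)-2\operatorname{tr}(\mathcal A\,DW)\big\}.\end{aligned}\tag{13}$$

*Step 3: bounding the integrand.* Put $a_j=(A^\top C^{-1}A)_{jj}$. By Lemma 4.1,
$$A^\top C^{-1}A\preceq C^{-1}KC^{-1}\preceq I-C^{-1}\preceq K+\big\{(I+K)^{-1}-C^{-1}\big\}.$$
The matrix in braces lies between $0$ and $I$ and has rank at most $r$. Hence
$$\sum_{(i,j)\in\mathcal M}a_j\le M\delta+nr.\tag{14}$$
With the convention $0/0=0$, let
$$\Xi=\max\Big\{1,\ \|S^{-1}\|_2,\ \max_{i,j}\frac{|U_{ij}|}\delta,\ \eta\max_{i,j}|\Gamma_{ij}|,\ \eta\max_{i,j}\frac{|(\Gamma A)_{ij}|}{\sqrt{a_j}}\Big\}.$$
The first two terms of (13) satisfy
$$\nabla^2\Psi[W,W]\le\Xi^4NM\delta^2,\qquad|\langle\Gamma,\mathcal AW\rangle|=|\operatorname{tr}(\Gamma AW)|\le\Xi^2\sum_{(i,j)\in\mathcal M}\big(\delta^2\eta^{-2}+a_j\big).$$

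For the traces, use the orthonormal basis of normalized symmetric matrix units $\mathbf e_{ij}$. In this basis $DW=\Omega\mathcal A+\Delta$, where $\Omega$ and $\Delta$ are diagonal and supported on $\mathcal M$. The entries of $\Omega$ are $1-\xi_{ij}\in[0,1]$. The entries of $\Delta$ come from differentiating $\xi$, and are $O(\Xi\delta/\eta)$. By (7), $\|\mathcal A^*\mathbf e_{ij}\|_F^2\le\delta$. Therefore
$$\big|\operatorname{tr}\big((DW)^2\big)\big|+|\operatorname{tr}(\mathcal A\Delta)|\lesssim M\delta+\Xi^2M\delta^2\eta^{-2}.$$
The remaining term is $\operatorname{tr}(\Omega\mathcal A^2)$. For $i\ne j$,
$$\langle\mathbf e_{ij},\mathcal A^2\mathbf e_{ij}\rangle=\tfrac14\big((A^2)_{ii}+(A^2)_{jj}\big)+\tfrac12(A_{ii}A_{jj}+A_{ij}A_{ji}).$$
For $i=j$ the value is $\frac12(A^2)_{ii}+\frac12A_{ii}^2$. By (7) and Cauchy–Schwarz, $|A_{ij}|\le\sqrt\delta$ and $|(A^2)_{jj}|\le\sqrt{\delta a_j}$. Each such value is thus $O(\delta+a_i+a_j)$.

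Now use (14), $n\le N$ and $N\delta\ge1$. The integrand of (13) is at most a constant times
$$\Xi^4\big(MN\delta^2\log n+Nr\big).\tag{15}$$

*Step 4: the size of $\Xi$.* There is a constant $c_0$ such that
$$\Pr(\Xi>c_0)\lesssim n^{-12},\qquad\mathbb E\Xi^8\lesssim n^8.\tag{16}$$
We check the quantities in $\Xi$ in turn.

- With $\tilde S=C^{-1/2}SC^{-1/2}$, we have $\|S^{-1}\|_2\le\|\tilde S^{-1}\|_2\le\operatorname{tr}\tilde S^{-1}$. The moment bound follows from (6). The tail bound follows from $N\ge2n$ and the inequality $\Pr\{\lambda_{\min}(N\tilde S)^{1/2}\le\sqrt N-\sqrt n-u\}\le e^{-u^2/2}$ of [7].
- The entry $(AS)_{ij}$ has mean $H_{ij}$. It averages $N$ independent products of two centered Gaussians, with variances at most $\delta$ and $O(1)$. Its centered $L^8$ norm is $O(\sqrt{\delta/N})$. By Bernstein's inequality its deviation is $O(\sqrt{\delta\log n/N})$ outside probability $n^{-14}$. Both quantities are $O(\delta)$.
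- By (6), $v^\top\Gamma v$ has the law of $\frac N2(v^\top C^{-1}v)(1-N'/\chi^2_{N'+2})$. The last factor has $L^8$ norm $O(N^{-1/2})$, and is $O(\sqrt{\log n/N})$ outside probability $n^{-14}$. Polarize, after normalizing both vectors in the $C^{-1}$ norm, and apply the result to the pairs $(e_i,e_j)$ and $(e_i,Ae_j)$.

A union bound over the entries gives (16). By Cauchy–Schwarz, $\mathbb E[\Xi^4;\,\Xi>c_0]\lesssim n^{-2}$. Hence
$$\mathbb E\Xi^4\lesssim1,\qquad\mathbb E[\Xi^4M]\lesssim1+\mathbb E[M;\,\Xi\le c_0].\tag{17}$$

*Step 5: counting the nearly active entries.* Fix $i\ne j$ with $\Lambda_{ij}<\infty$, and fix a sign. Consider the event
$$\mathcal B^\pm=\{\hat P_{ij}=0,\ \ \pm(S_{ij}-\hat C_{ij})>\Lambda_{ij}-\eta,\ \ \Xi\le c_0\}.$$
For $S\in\mathcal B^\pm$, put $S'=S\pm\eta(e_ie_j^\top+e_je_i^\top)$. For $n_0$ large, every matrix between $S$ and $S'$ has least eigenvalue at least $1/(2c_0)$. Taylor's formula gives
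$$\Psi(S')-\Psi(S)\le2\eta|\Gamma_{ij}|+2c_0^2N\eta^2\le2c_0+2c_0^2 .$$

We claim that $\hat P_{ij}(S')\ne0$. Otherwise $\hat P(S)$ and $\hat P(S')$ both minimize (2) under the constraint $P_{ij}=0$. That problem does not involve $S_{ij}$, so the two minimizers coincide. But then $|S'_{ij}-\hat C_{ij}|>\Lambda_{ij}$, contradicting (3).

The translation $S\mapsto S'$ preserves volume and lowers the density on $\mathcal B^\pm$ by at most a constant factor. Hence $\Pr(\mathcal B^\pm)\lesssim\Pr(\hat P_{ij}\ne0)$. Summing over entries, and adding the support of $\hat P$, gives $\mathbb E[M;\,\Xi\le c_0]\lesssim m$.

Now (8), (13), (15) and (17) give
$$\mathcal J(\hat P)\lesssim Nr+Nm\delta^2\log n\lesssim NL^d.\qquad∎$$

### 4.4 Learning the hyperparameters

Write $\mathcal R(\hat\phi)=\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\phi-\phi)^2$.

**Theorem 4.3.**

1. *On every design and for every $N\ge1$, each estimator confined to a pattern with at most $m$ entries satisfies*
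$$\mathcal R(\hat\phi)\gtrsim N^{-1}n_{\rm eff}^{-d/(2\nu+d)}.$$
2. *On the grid, for $n\ge n_0$, $m\ge2n$ and every $N\ge1$, this rate is attained by a function of some $\hat P_\Lambda$ with at most $m$ nonzeros.*
3. *On every design, let $n\ge n_0$ and $N\ge2n$. If $\sup_\theta\mathbb E_\theta\operatorname{card}(\hat P_\Lambda)\le m$, then every function $\hat\phi$ of $\hat P_\Lambda$ satisfies*
$$\mathcal R(\hat\phi)\gtrsim N^{-1}\max\big\{n^{-d/(2\nu+d)},\ (m\log n)^{-d/(4\nu+d)}\big\}.$$

*The lower bounds hold even if $\kappa$ and $\theta_0$ are known.*

*Proof.* Part 2 is Theorem 3.1. For the others, let $T$ be $S_E$ or $\hat P_\Lambda$. Let $\bar J\ge1$ be the bound on $\mathcal J(T)$ given by Theorem 4.1, or by Theorem 4.2 and (9). It is uniform in $t$. For every event $\mathcal E$ determined by $T$,
$$\Big|\frac d{dt}\Pr\nolimits_t(\mathcal E)\Big|=\Big|\mathbb E\big[(\mathbf 1_{\mathcal E}-\tfrac12)\,\mathbb E[\ell_{\dot C}\mid T]\big]\Big|\le\tfrac12\bar J^{1/2}.$$
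Choose admissible $t_0,t_1$ with $t_1-t_0=c\bar J^{-1/2}$, for a small constant $c\le1$. The two laws of $T$ are then within total variation distance $\frac12$.

For any function of $T$, the two probabilities of falling on the wrong side of $(e^{t_0}+e^{t_1})/2$ sum to at least $\frac12$. For an estimator that agrees with such a function with probability at least $7/8$, they sum to at least $\frac14$. Therefore
$$\mathcal R(\hat\phi)\ge\tfrac1{32}(e^{t_1}-e^{t_0})^2\gtrsim1/\bar J.\qquad∎$$

## 5 Consequences for the SPS method

### 5.1 The number of nonzeros needed

By (1), the full-data rate is attainable on the grid with a fixed pattern if and only if
$$\frac mn\gtrsim\min\big\{N,\ n^{2\nu/(2\nu+d)}\big\}.$$
Thus the precision matrix must have polynomially many nonzeros per row, or as many nonzeros in order as $Y$ has entries.

For $m\asymp n$ the optimal risk has order
$$\min\big\{N^{-2\nu/(2\nu+d)}\,n^{-d/(2\nu+d)},\ \ N^{-1}n^{-d/(4\nu+d)}\big\}.$$
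Additional realizations reduce the risk more slowly than $1/N$ until $N\asymp n^{2\nu/(4\nu+d)}$. The following table gives the orders for large $N$.

| Field | $N\mathcal R$, full data | $N\mathcal R$, $m\asymp n$ | Nonzeros per row for the full rate |
|---|---|---|---|
| Exponential, $d=1$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{1/2}$ |
| Exponential, $d=2$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{1/3}$ |
| Matérn-$\frac32$, $d=2$ | $n^{-2/5}$ | $n^{-1/4}$ | $n^{3/5}$ |

The nugget is essential. Without it, the exponential field on the line is Markov, and the tridiagonal entries of $S$ are sufficient.

### 5.2 The sample sizes covered

The condition $N\ge2n$ holds whenever the precision matrix guarantee in [1, Theorem 4.1] is nontrivial. In the notation of that theorem, $b^*\ge1/(\theta_v^*+\theta_0^*)$, so its error bound is at least $80b^*n\sqrt{N_0/N}$. The eigenvalue constraint alone already gives the bound $b^*\sqrt n$. The guarantee improves on this only if $N>6400\,nN_0$.

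For smaller $N$, part 1 of Theorem 4.3 applies to the distance weights $\Lambda=\alpha G$. On the grid, $G_{ii}=1$ and $G_{ij}=q\|x_i-x_j\|$. By (3) and positive semidefiniteness of $S$ and $\hat C$,
$$\hat P_{ij}\ne0\quad\Longrightarrow\quad\alpha G_{ij}\le2\max_lS_{ll}+\alpha .$$
If $N\ge\log n$, the maximum is bounded by a constant with probability at least $7/8$. Every second stage is then confined to a pattern with $m\lesssim n(1+1/\alpha)^d$.

### 5.3 Segmentation and prescribed factors

For large $n$, the locations are divided in [1, Section 5.3] into spatial or random blocks of size at most $n_B$. Conditional on the blocks, the resulting estimator is confined to a pattern with $m\le nn_B$. The two test points in the proof of Theorem 4.3 do not depend on the pattern, so part 1 applies to both schemes for every $N$. Whatever is done within the blocks, the full rate requires $n_B\gtrsim\min\{N,n^{2\nu/(2\nu+d)}\}$.

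Part 1 also applies to inverse Cholesky factors fitted by likelihood with $k$ prescribed neighbors, as in [9]. These depend on at most $n(k+1)^2$ entries of $S$.

## 6 Conclusions and further research

We have determined the best rate at which the microergodic parameter of a noisy Matérn field can be estimated from a fitted precision matrix with a prescribed number of nonzeros. Although the true precision matrix looks nearly sparse under dense sampling, a fit with boundedly many nonzeros per row loses a power of $n$ when $N$ is large. No second stage can recover this loss.

The bound concerns first stages that sparsify the precision matrix of the *observations*. It does not apply to methods that average the data first, or that combine a sparse latent precision matrix with a separate nugget.

Three questions remain open.

**a)** Does part 3 of Theorem 4.3 have a sharp analogue for $N<2n$, or under active eigenvalue constraints? In these cases we cover only supports that lie in a fixed pattern with high probability.

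**b)** Is the logarithm in Theorem 4.2 necessary?

**c)** For which irregular designs is the lower bound attained?

## References

[1] S. Davanloo Tajbakhsh, N. S. Aybat, E. del Castillo. On the theoretical guarantees for parameter estimation of Gaussian random field models: a sparse precision matrix approach. arXiv:1405.5576.

[2] E. Anderes. On the consistent separation of scale and variance for Gaussian random fields. *Ann. Statist.*, 2010.

[3] O. Banerjee, L. El Ghaoui, A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR*, 2008.

[4] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.

[5] S. Castruccio. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

[6] H.-S. Chen, D. G. Simpson, Z. Ying. Infill asymptotics for a stochastic process model with measurement error. *Statist. Sinica*, 2000.

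[7] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[8] A. P. Dempster. Covariance selection. *Biometrics*, 1972.

[9] C. Derrickson, A. Montoison, V. Rao, C. J. Geoga, M. Anitescu. Fast nonparametric estimation of sparse precision matrices with a priori sparsity structure. arXiv:2611.03462.

[10] Y. C. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.

[11] E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 2001.

[12] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.*, 2009.

[13] E. Levina, R. Vershynin. Partial estimation of covariance matrices. arXiv:1008.1716.

[14] C. Li, S. Sun, Y. Zhu. Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. arXiv:2207.10239.

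[15] W.-L. Loh, S. Sun. Estimating the parameters of some common Gaussian random fields with nugget under fixed-domain asymptotics. *Bernoulli*, 2023.

[16] G. Louvet, J. Raymaekers, G. Van Bever, I. Wilms. The influence function of graphical lasso estimators. arXiv:2209.07374.

[17] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[18] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[19] F. Schäfer, M. Katzfuss, H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*, 2021.

[20] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[21] M. L. Stein. Limitations on low rank approximations for covariance matrices of spatial data. *Spatial Statistics*, 2014.

[22] W. Tang, L. Zhang, S. Banerjee. On identifiability and consistency of the nugget in Gaussian spatial process models. arXiv:1908.05726.

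[23] H. Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *JASA*, 2004.

[24] L. Zhang, P. A. Mykland, Y. Aït-Sahalia. A tale of two time scales: determining integrated volatility with noisy high-frequency data. *JASA*, 2005.

## 7 Appendix

### 7.1 Proof of Theorem 3.1

Write $Q=\sum_j\tau_jj^{-2\nu}Q_j$.

*Mean.* For fixed $j$, the contrasts $X_{z,j,l}$ use disjoint sets of locations, so the nugget does not enter $\mathbb EQ_j$. The substitution $\omega\mapsto\omega/j$ gives $\mathbb EQ_j=\phi j^{2\nu}\mu(j^2\kappa^2)$. Hence $\mathbb EQ=\phi\bar\mu(\kappa)$.

Since $|w(\omega)|\lesssim\min\{1,h\|\omega\|\}^{2k}$ and $k>\nu+s$,
$$|\mu^{(p)}(x)|\lesssim h^{2\nu+2p}\qquad(x\ge0,\ 0\le p\le s).$$
Moreover, $h^{-2\nu}\mu(0)$ is an average of the values $\gamma((a-a')/h)$, where
$$\gamma(v)=\int|1-e^{\mathrm i\omega_1}|^{2k}\cos(\omega\cdot v)\,\|\omega\|^{-2\nu-d}\,d\omega .$$
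The function $\gamma$ is continuous and $\gamma(0)>0$. For small $\varepsilon$, therefore, $\mu(0)\asymp h^{2\nu}$.

Expand $\mu$ and $\mu'$ about zero and use the equations defining $\tau_j$. Uniformly in $\kappa$,
$$\bar\mu(\kappa)=\mu(0)+O(h^{2\nu+2s})\asymp h^{2\nu},\qquad|\bar\mu'(\kappa)|\lesssim h^{2\nu+2s}.\tag{18}$$

*Variance.* Fix $j$ and one realization, and let $\Sigma$ be the covariance matrix of $(X_{z,j,l})_{z,l}$. The nugget contributes $\theta_0\binom{2k}kb^{-1}I\preceq O(h^{2\nu})I$.

For fixed $l$ and real coefficients $v_z$, the latent part of $\sum_zv_zX_{z,j,l}$ has variance at most a constant times
$$h^{2\nu+d}\int\Big|\sum_zv_ze^{\mathrm i\omega\cdot z}\Big|^2(1+h\|\omega\|)^{-2\nu-d}\,d\omega .$$
Here we used $2k\ge2\nu+d$. The trigonometric sum is periodic, with period cubes of side $\asymp1/h$, and has mean square $\|v\|^2$ on each cube. Summing over the cubes bounds the display by $O(h^{2\nu})\|v\|^2$.

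Thus $\|\Sigma\|_2\lesssim h^{2\nu}$. The variance formula for Gaussian quadratic forms gives
$$\operatorname{Var}Q\lesssim\frac{h^{4\nu}}{N|\mathcal Z|}\lesssim\frac{h^{4\nu+d}}N.\tag{19}$$

*The pilot estimate.* The Matérn correlation at distance $u$ is $\rho(\kappa u)$, where $\rho(x)\propto x^\nu\mathcal K_\nu(x)$ and $\mathcal K_\nu$ is the modified Bessel function. Since $\rho'(x)\propto-x^\nu\mathcal K_{\nu-1}(x)$, we have $\rho'<0$, and $x\rho'(x)\to0$ as $x\to0$.

The ratio $C_{13}/C_{12}=\rho(\kappa(1-1/q))/\rho(\kappa/q)$ depends only on $\kappa$. As $q\to\infty$, its logarithmic derivative converges uniformly to $\rho'(\kappa)/\rho(\kappa)<0$. Both covariances are bounded above and away from zero. For $n\ge n_0$, therefore, $\kappa$ is a Lipschitz function of $(C_{12},C_{13})$ on $\Theta$, with a constant independent of $n$.

By the triangle inequality, the fitted pair of covariances is within $2\|(S_{12}-C_{12},S_{13}-C_{13})\|$ of the true pair. Hence $\mathbb E(\hat\kappa-\kappa)^2\lesssim1/N$.

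*Conclusion.* We have
$$\hat\phi-\phi=\frac{Q-\mathbb EQ}{\bar\mu(\hat\kappa)}+\phi\,\frac{\bar\mu(\kappa)-\bar\mu(\hat\kappa)}{\bar\mu(\hat\kappa)} .$$
By (18), (19) and $4s\ge d$,
$$\mathbb E(\hat\phi-\phi)^2\lesssim\frac{h^d+h^{4s}}N\lesssim\frac{h^d}N .$$
Finally, $1/q\le n_{\rm eff}^{-1/(2\nu+d)}$, so $h\le(c_1+1)\,n_{\rm eff}^{-1/(2\nu+d)}$. ∎
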